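\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\Bc}{B_{\mathrm{comp}}}
\newcommand{\Bf}{B_{\mathrm{fac}}}
\DeclareMathOperator{\Ree}{Re}
\DeclareMathOperator{\Imm}{Im}

\title{Imaginary Bispectra of Branching Clusters\\
via One Tree Count and Two Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kresin, Tang, Baeumer and Wang computed the bispectrum of a stationary Poisson
branching-cluster process and proved that its imaginary part detects the
direction of time for two classes of one-sided kernels. We give a short,
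elementary proof. One count of three-legged subtrees yields both forms of their
formula, the diagonal correction and the $L^1$ density. Non-vanishing then
follows by inserting $\tanh(\varepsilon x)$ and $x^3$ into a single identity.
No asymptotic theory of Fourier transforms is needed, and their
regular-variation hypothesis is weakened to an infinite third moment.
\end{abstract}

\section{Introduction}

Two points on a line determine one gap, which is the same in either direction.
Three points determine two gaps, and reversing time exchanges them. The third
cumulant is therefore the first place where a stationary point process can
reveal an orientation. In the frequency domain, the part of that cumulant which
changes under reversal is the imaginary part of the bispectrum.

Kresin, Tang, Baeumer and Wang \cite{KTBW} developed this idea for Poisson
branching clusters, which include linear Hawkes processes. Their central result
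has two halves. One is a closed formula for the third-order spectrum, valid for
any displacement density on the line \cite[Theorem~2.2]{KTBW}. The other is that
its imaginary part, which vanishes for reversible processes, does not vanish
for one-sided kernels with a regularly varying tail of index in $[-2,0)$, or for
nonuniform nonincreasing kernels with finite variance
\cite[Theorem~2.1 and Proposition~4.3]{KTBW}. We prove both halves in full.

There are two simplifications. First, we view three vertices of a cluster from
their median. The third cumulant becomes one explicit mixture of probability
laws, whose transform is a geometric series (Theorem~\ref{thm:formula}). In
\cite{KTBW} the same conclusions take three moment recursions, a rearrangement
of rational functions, the moments of the Borel law, a lemma on diagonal terms
and a proposition on absolute continuity. Here each is read from the mixture.

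Second, we do not estimate the bispectrum near the origin. If it is real on the
diagonal, then a certain signed measure is even and so annihilates odd
functions. Testing with $\tanh(\varepsilon x)$ shows that the kernel has a
finite third moment, and testing with $x^3$ then shows that a monotone kernel is
uniform (Theorem~\ref{thm:nonzero}). This is the larger saving. The proof in
\cite{KTBW} has six cases, four for the tail index and two for monotone kernels,
and uses Pitman's Abelian theorems and Potter's bounds. Ours uses the addition
formula for $\tanh$, H\"older's inequality and Fatou's lemma.

We also prove the one remaining theorem of \cite{KTBW}, the reversible spectral
match for monotone kernels (Theorem~\ref{thm:match}). Its original proof is
already short. We only replace a power-series calculation by a binary tree.

\subsection{Relation to the literature}

The branching representation is due to Hawkes and Oakes \cite{HO}, and the
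second-order spectrum to Hawkes \cite{Hawkes}. The closest precursor of our
count is the family-tree expansion of Jovanovi\'c, Hertz and Rotter \cite{JHR}.
For one-sided kernels, formula \eqref{eq:R} below is the Fourier transform of
their four-term equation~(39), and the idea of summing over genealogies is
taken from them. Centring at the median merges their four trees into one
product with one constraint. This is what makes the second form \eqref{eq:Q},
which isolates the imaginary part, immediate as well. Privault \cite{Privault}
computes Hawkes cumulants recursively. The mean number of copies of a fixed
tree in a Galton--Watson tree is well known (compare
\cite[Lemma~3.1]{Janson}), as are the cumulants of Poisson cluster processes
\cite[Section~6.3]{DVJ}. We include proofs of both.

Hinich and Rothman \cite{HR} used the imaginary bispectrum to test time series
for reversibility. Recent work on related identification questions includes
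Jung and Lee \cite{JL} and Petrillo \cite{Petrillo}, who compare Hawkes
processes with Cox processes.

Three ingredients are retained from \cite{KTBW}: the density $\rho_h$ of
Section~\ref{sec:match} with the proof of its positivity, the choice of the
frequency diagonal, and the moment inequality that ends the monotone case. The
last rests on the Khintchine--Williamson representation of monotone densities
as mixtures of uniforms \cite{Williamson}. Deducing a moment bound from a
reverse H\"older inequality is a standard device. We know of no earlier use of
the $\tanh$ test in this problem.

\section{Frequency-domain third cumulants from a tree count}

This section fixes the model, records three standard facts and states the
formula.

Let $\nu>0$, let $0<m<1$, and let $h$ be a probability density on $\R$. Let
$\T$ be a Galton--Watson tree with Poisson$(m)$ offspring. Given $\T$, its edges
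carry independent displacements with density $h$, and $x_v$ is the sum of the
displacements from the root to $v$. The \emph{branching-cluster process} $N$
with kernel $mh$ is obtained by placing an independent copy of
$\{u+x_v:v\in\T\}$ at each point $u$ of a Poisson process of rate $\nu$. Its
intensity is $\lambda:=\nu/(1-m)$. If $h$ is concentrated on $(0,\infty)$, then
$N$ is the stationary linear Hawkes process.

The complete cumulant measures $\gamma_n$ of a point process are determined by
the moment--cumulant relations: the $n$th moment measure is
$\sum_\pi\bigotimes_{b\in\pi}\gamma_{|b|}$, summed over partitions $\pi$ of the
$n$ coordinates. The factorial cumulant measures $\kappa_n$ are determined in
the same way by the factorial moment measures, which count tuples of distinct
points. For a stationary process, the reduced measures $\gamma_n^\red$ and
$\kappa_n^\red$ are obtained by recording the lags from one coordinate and
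removing the Lebesgue factor in that coordinate. With
$\widehat\mu(\omega):=\int e^{-\ii\omega\cdot x}\mu(dx)$, put
\[
\Gamma:=\widehat{\gamma_2^\red},\qquad
\Bc:=\widehat{\gamma_3^\red},\qquad
\Bf:=\widehat{\kappa_3^\red}.
\]
These are the normalizations of \cite{KTBW}. Thus $\Gamma$ is the full Bartlett
spectrum and $\Bf$ is the factorial bispectrum.

\subsection{Reversibility, clusters and subtrees}

A point process is \emph{reversible} if its law is invariant under
$x\mapsto-x$.

\begin{lem}[The orientation certificate]\label{lem:real}
If a stationary point process is reversible and $\kappa_3^\red$ is a finite
signed measure, then $\kappa_3^\red$ is even, any density of it is even a.e.,
and $\Bf$ is real. The same holds for $\gamma_3^\red$ and $\Bc$.
\end{lem}

\begin{proof}
Reflecting the process negates both lags and preserves the law, hence the
cumulants. An even real measure has a real transform.
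\end{proof}

\begin{lem}[Cumulants count tuples in one cluster]\label{lem:cluster}
If $n\ge2$ and $\E|\T|^n<\infty$, then
\[
\gamma_n^\red=\nu\,\E\sum_{v_1,\dots,v_n\in\T}
\delta_{(x_{v_1}-x_{v_n},\dots,x_{v_{n-1}}-x_{v_n})},
\]
and $\kappa_n^\red$ is the same sum restricted to distinct vertices.
\end{lem}

\begin{proof}
The immigrants, marked by their clusters, form a Poisson process $\Pi$, say
with intensity measure $\Lambda$. The multivariate Mecke formula
\cite[Theorem~4.4]{LP} says that, for measurable $F_i\ge0$, the sum of
$\prod_iF_i(y_i)$ over distinct $y_1,\dots,y_r\in\Pi$ has mean
$\prod_i\int F_i\,d\Lambda$. Sort the $k$-tuples of points of $N$, for $k\le n$,
by the partition $\pi$ that records which entries share a cluster. The $k$th
moment measure becomes $\sum_\pi\bigotimes_{b\in\pi}G_{|b|}$, where
\[
G_j:=\nu\int_\R\E\sum_{v_1,\dots,v_j\in\T}
\delta_{(u+x_{v_1},\dots,u+x_{v_j})}\,du .
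\]
This measure is locally finite, since
$G_j(A\times\R^{j-1})=\nu|A|\,\E|\T|^j$. Hence $\gamma_n=G_n$, and we pass to
lags. The argument for distinct entries is identical.
\end{proof}

An \emph{embedding} of a finite rooted tree $S$ in $\T$ is an injective map of
vertices that preserves the parent--child relation. The root of $S$ may go to
any vertex.

\begin{lem}[Each edge costs a factor $m$]\label{lem:count}
If $S$ has $k$ edges, the mean number of embeddings of $S$ in $\T$ is
$m^k/(1-m)$.
\end{lem}

\begin{proof}
The mean number of ordered choices of $r$ distinct children of the root is the
Poisson factorial moment $m^r$. The chosen children start independent copies of
$\T$. By induction on the height of $S$, the mean number of root-to-root
embeddings is $m^k$. Generation $n$ has on average $m^n$ vertices, each starting
a fresh copy of $\T$. Now sum over $n$.
\end{proof}

\subsection{The formula}

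Write $R(\omega):=1/(1-m\widehat h(\omega))$ and
$\omega_3:=-\omega_1-\omega_2$.

\begin{thm}[Third-order spectrum of a branching-cluster process]
\label{thm:formula}
For every probability density $h$ on $\R$, the measures $\gamma_2^\red$ and
$\gamma_3^\red$ are finite, $\Gamma=\lambda|R|^2$, and
\begin{align}
\Bc(\omega_1,\omega_2)
&=\lambda R(\omega_1)R(\omega_2)R(\omega_3)
\{R(-\omega_1)+R(-\omega_2)+R(-\omega_3)-2\}\label{eq:R}\\
&=\lambda\,|R(\omega_1)R(\omega_2)R(\omega_3)|^2
\{1-m^2Q(\omega_1,\omega_2)\},\label{eq:Q}
\end{align}
where
\[
Q(\omega_1,\omega_2):=\sum_{1\le j<k\le3}
\widehat h(-\omega_j)\widehat h(-\omega_k)
-2m\prod_{j=1}^3\widehat h(-\omega_j).
\]
Moreover, $\kappa_3^\red$ has a density in $L^1(\R^2)$, and
\begin{equation}\label{eq:diag}
\Bc(\omega_1,\omega_2)-\Bf(\omega_1,\omega_2)
=\Gamma(\omega_1)+\Gamma(\omega_2)+\Gamma(\omega_3)-2\lambda .
\end{equation}
Consequently
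\begin{equation}\label{eq:im}
\Imm\Bf=\Imm\Bc
=-\lambda m^2\,|R(\omega_1)R(\omega_2)R(\omega_3)|^2\,\Imm Q,
\end{equation}
and the coefficient of $\Imm Q$ is finite and nonzero.
\end{thm}

The three theorems of this paper are proved in the appendix.

\section{The reversible spectral match from a binary tree}\label{sec:match}

Third order is needed because second order can be imitated by a reversible
branching model. The following is \cite[Theorem~3.1]{KTBW}. Its weights $p_n$
turn out to be the law of the number of leaves of a subcritical binary tree.

\begin{thm}[Spectral match]\label{thm:match}
Let $h$ be a nonincreasing probability density on $(0,\infty)$, extended by
zero, and let $\check h(x):=h(-x)$. Put
\[
\rho_h(x):=\frac{h(|x|)-m(h*\check h)(x)}{2-m},\qquad
p_n:=\frac{(2n-2)!}{n!\,(n-1)!}
\Big(\frac m2\Big)^{n-1}\Big(1-\frac m2\Big)^{n},\quad n\ge1.
\]
Then $\rho_h$ is an even probability density and $\sum_np_n=1$. A sum of $K$
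independent variables with density $\rho_h$, where $K$ is independent of them
and has law $(p_n)$, has an even density $\varphi_h$, and
\begin{equation}\label{eq:match}
1-m\widehat{\varphi_h}=\sqrt{1-m(2-m)\widehat{\rho_h}}=|1-m\widehat h|\ge 1-m .
\end{equation}
At a common immigrant rate, the processes with kernels $m\varphi_h$ and $mh$
have the same $\lambda$, $\Gamma$ and $\gamma_2^\red$. The former is reversible,
and its $\Bc$ and $\Bf$ are real.
\end{thm}

\section{Non-vacuity from two test functions}

We now show that the certificate of Lemma~\ref{lem:real} applies to large
classes of Hawkes processes.

\begin{thm}[Non-vanishing on the diagonal]\label{thm:nonzero}
Let $h$ be a probability density on $(0,\infty)$. Assume that
\begin{enumerate}
\item[(a)] $\int_0^\infty x^3h(x)\,dx=\infty$; or
\item[(b)] $h$ is nonincreasing and is not a.e.\ equal to $a^{-1}\1_{(0,a)}$
for any $a>0$.
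\end{enumerate}
Then $\Imm\Bf(t_0,t_0)\ne0$ for some $t_0>0$. In particular, $\kappa_3^\red$
differs from that of every reversible stationary process whose reduced third
factorial cumulant has an $L^1$ density.
\end{thm}

This contains \cite[Proposition~4.3]{KTBW}. Condition~(ii) there is (b) with the
additional assumption of a finite second moment. Condition~(i) there is
$\PP(X>x)\sim x^{-\alpha}L(x)$, where $X$ has density $h$, $0<\alpha\le2$ and
$L$ is slowly varying. It gives $\PP(X>2x)/\PP(X>x)\to2^{-\alpha}\ge1/4$.
Therefore $\E X^3\ge8^n\,\PP(X>2^n)\to\infty$, and (a) holds.

\section{Discussion}

The tree count explains the numerator $1-m^2Q$. Three unconstrained paths from
a common vertex would contribute the real quantity
$\lambda|R(\omega_1)R(\omega_2)R(\omega_3)|^2$. The numerator is the
inclusion--exclusion correction for the fact that a vertex may have many
children but at most one parent. The whole imaginary part comes from this
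constraint.

The choice of $\tanh$ also has a simple reason. For heavy-tailed kernels the
dominant term in identity \eqref{eq:odd} below is a multiple of
$\E[2f(X)-f(2X)]$. Evaluating the bispectrum at a frequency $t$ amounts to
taking $f(x)=\sin tx$. The integrand then oscillates, and \cite{KTBW} controls
it through the regularity of the tail. For $\tanh$ the integrand is positive,
and no regularity is required.

Our argument does not locate $t_0$, and it does not give the exact
small-frequency asymptotics recorded in the appendix of \cite{KTBW}. We have
not revisited the sign-biased family or the finite-window contrasts of that
paper. The uniform kernel has a real bispectrum, as shown there, so its
exclusion from (b) is necessary.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:formula}}

Any ordered triple $(v_1,v_2,v_3)$ of vertices of $\T$, repetitions allowed,
has a unique \emph{median}: the vertex $c$ such that the three paths from $c$
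to the $v_j$ meet pairwise only at $c$. Call these paths \emph{legs}. Leg $j$
takes $u_j\ge0$ steps towards the root and then $d_j\ge0$ steps away from it.
Call $s=(u_j,d_j)_{j=1}^3$ the \emph{shape} of the triple, and put
$|s|:=\sum_j(u_j+d_j)$. Since $c$ has at most one parent, the shape is
\emph{admissible}, meaning that at most one $u_j$ is positive.

Conversely, gluing three legs according to an admissible $s$ gives a rooted
tree with $|s|$ edges, whose embeddings in $\T$ correspond bijectively to the
triples of shape $s$. By Lemma~\ref{lem:count}, the mean number of these triples
is $m^{|s|}/(1-m)$.

The legs share no edge. Hence, given $\T$, the variables $D_j:=x_{v_j}-x_c$ are
independent, and $D_j$ is a sum of $d_j$ displacements minus a sum of $u_j$
others. The law $P_s$ of $(D_1-D_3,D_2-D_3)$ depends only on $s$, so
\begin{equation}\label{eq:mixture}
\nu\,\E\sum_{v_1,v_2,v_3\in\T}\delta_{(x_{v_1}-x_{v_3},\,x_{v_2}-x_{v_3})}
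=\lambda\sum_{s\ \mathrm{admissible}}m^{|s|}P_s .
\end{equation}
The total mass is at most $\lambda(1-m)^{-6}$. Thus $\E|\T|^3<\infty$, and
\eqref{eq:mixture} is $\gamma_3^\red$ by Lemma~\ref{lem:cluster}. The transform
of $P_s$ is $\prod_j\E e^{-\ii\omega_jD_j}$. With $z_j:=m\widehat h(\omega_j)$,
so that $|z_j|\le m<1$, we obtain
\begin{equation}\label{eq:series}
\Bc(\omega_1,\omega_2)
=\lambda\sum_{s\ \mathrm{admissible}}\ \prod_{j=1}^3\bar z_j^{\,u_j}z_j^{d_j}.
\end{equation}

\emph{The two forms.} The sums over the $d_j$ give $\prod_jR(\omega_j)$. The sum
over $(u_1,u_2,u_3)$ gives $1+\sum_j\{R(-\omega_j)-1\}$. This is \eqref{eq:R}.
Alternatively, with $I_j:=\1_{\{u_j>0\}}$, the indicator of admissibility is
\[
1-I_1I_2-I_1I_3-I_2I_3+2I_1I_2I_3 .
\]
Without the constraint the sum in \eqref{eq:series} is
$\prod_j|R(\omega_j)|^2$, and inserting $I_j$ multiplies it by $\bar z_j$. This
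is \eqref{eq:Q}. A pair of vertices is joined by a single leg, so the same count
gives $\Gamma(\omega_1)=\lambda\sum_{u,d\ge0}\bar z_1^{\,u}z_1^d
=\lambda|R(\omega_1)|^2$.

\emph{The factorial part.} A triple has a repeated vertex exactly when at least
two legs have length zero. These shapes contribute
$\lambda\{1+\sum_j(|R(\omega_j)|^2-1)\}$ to \eqref{eq:series}, which proves
\eqref{eq:diag} and hence \eqref{eq:im}. The remaining shapes make up
$\kappa_3^\red$. In each of them two of the $D_j$ have densities. Given the
third, $(D_1-D_3,D_2-D_3)$ is an invertible affine image of those two. So each
such $P_s$ is absolutely continuous, and the finite measure $\kappa_3^\red$ has
an $L^1$ density. \qed

\subsection{Proof of Theorem~\ref{thm:match}}

For $x\ne0$, monotonicity gives
$(h*\check h)(x)=\int_0^\infty h(|x|+u)h(u)\,du\le h(|x|)$, so $\rho_h$ is even
and nonnegative. Also
$(2-m)\widehat{\rho_h}=2\Ree\widehat h-m|\widehat h|^2$, and evaluation at zero
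shows that $\rho_h$ has mass one.

Grow a tree in which each vertex has two children with probability $m/2$ and
none otherwise. The offspring mean is $m<1$, so the tree is a.s.\ finite. The
number of possible trees with $n$ leaves is the Catalan number
$(2n-2)!/(n!(n-1)!)$, and each has $n-1$ internal vertices. The number $K$ of
leaves therefore has law $(p_n)$. Put independent variables with density
$\rho_h$ on the leaves. Their sum has the even density
$\varphi_h=\sum_np_n\rho_h^{*n}$, and conditioning on whether the root splits
gives
$\widehat{\varphi_h}=(1-\frac m2)\widehat{\rho_h}+\frac m2\widehat{\varphi_h}^{\,2}$.
Equivalently,
\[
(1-m\widehat{\varphi_h})^2=1-m(2-m)\widehat{\rho_h}=|1-m\widehat h|^2 .
\]
As $1-m\widehat{\varphi_h}\ge1-m$, this proves \eqref{eq:match}. Both processes
have intensity $\nu/(1-m)$. By Theorem~\ref{thm:formula} they have the same
$\Gamma$, hence the same finite measure $\gamma_2^\red$. With the even kernel
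$m\varphi_h$, negating all immigrant positions and displacements preserves the
law. That process is thus reversible, and Lemma~\ref{lem:real} applies. \qed

\subsection{Proof of Theorem~\ref{thm:nonzero}}

Suppose that $\Imm\Bf(t,t)=0$ for all $t>0$. We show that both (a) and (b) fail.
Let $X,Y,Z$ be independent with density $h$. Then
\[
Q(t,t)=\E e^{\ii t(X+Y)}+2\,\E e^{\ii t(X-2Z)}-2m\,\E e^{\ii t(X+Y-2Z)} .
\]
By \eqref{eq:im} this is real for $t>0$, and hence for all real $t$. A finite
signed measure with a real Fourier transform is even, by uniqueness of
transforms. Therefore
\begin{equation}\label{eq:odd}
\E f(X+Y)+2\,\E f(X-2Z)-2m\,\E f(X+Y-2Z)=0
\end{equation}
for every odd Borel function $f$ for which the three variables are integrable.

\medskip
\emph{First test: $f(x)=\tanh(\varepsilon x)$ with $\varepsilon>0$.} The
addition formula for $\tanh$ reads
\[
\Delta(x,y):=f(x)+f(y)-f(x+y)=f(x)f(y)f(x+y).
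\]
It shows that $\Delta(x,x)\ge f(x)^3$ for $x>0$, and that
$|f(x+y)|\le f(|x|+|y|)\le|f(x)|+|f(y)|$ for all $x,y$. Expand each term of
\eqref{eq:odd} by $f(x+y)=f(x)+f(y)-\Delta(x,y)$, and use
$2\,\E f(X)-\E f(2Z)=\E\Delta(X,X)$. The result is
\[
2(1-m)\,\E\Delta(X,X)
=\E\big[(1-2m)\Delta(X,Y)+2\Delta(X,-2Z)-2m\Delta(X+Y,-2Z)\big].
\]
Put $\xi:=f(X)$, $\eta:=f(Y)$ and $\zeta:=f(Z)$. These are i.i.d.\ with values
in $(0,1)$. The three $\Delta$'s on the right are bounded in absolute value by
\[
\xi\eta(\xi+\eta),\qquad 2\xi\zeta(\xi+2\zeta),\qquad
2(\xi+\eta)\zeta(\xi+\eta+2\zeta).
\]
No pure cube occurs here, so each monomial has mean $\E\xi\,\E\xi^2$ or
$(\E\xi)^3$. Both are at most $\|\xi\|_1\|\xi\|_3^2$. The coefficients of the
three polynomials sum to $2$, $6$ and $16$, whence
$2(1-m)\|\xi\|_3^3\le(2+12+32)\|\xi\|_1\|\xi\|_3^2$. That is,
\begin{equation}\label{eq:reverse}
\|\xi\|_3\le C\,\|\xi\|_1,\qquad C:=\frac{23}{1-m}.
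\end{equation}
Choose $b>0$, independent of $\varepsilon$, with $C\,\PP(X>b)^{2/3}\le1/2$.
Since $\xi\le\varepsilon X$, H\"older's inequality gives
\[
\|\xi\|_1\le\varepsilon b+\PP(X>b)^{2/3}\|\xi\|_3 .
\]
Together with \eqref{eq:reverse} this yields
$\|\varepsilon^{-1}\tanh(\varepsilon X)\|_3\le2Cb$. Let
$\varepsilon\downarrow0$. By Fatou's lemma $\E X^3<\infty$, so (a) fails.

\medskip
\emph{Second test: $f(x)=x^3$.} This choice is now permitted. With
$\mu_k:=\E X^k$, the three expectations in \eqref{eq:odd} are
\[
2\mu_3+6\mu_1\mu_2,\qquad -7\mu_3+6\mu_1\mu_2,\qquad
-6(\mu_3-3\mu_1\mu_2+2\mu_1^3).
\]
After division by $-3$, the identity becomes
\begin{equation}\label{eq:moments}
(1-m)(4\mu_3-6\mu_1\mu_2)+2m\mu_1(3\mu_2-4\mu_1^2)=0 .
\end{equation}
Assume that $h$ is nonincreasing. For $y>0$, the set $\{x>0:h(x)>y\}$ is an
interval with endpoints $0$ and $\ell(y)\le1/y$, where $\ell(y)=0$ if the set is
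empty. By Tonelli's theorem, $\int_0^\infty\ell(y)^{k+1}dy=(k+1)\mu_k$. In
particular $\ell(y)\,dy$ is a probability measure, and under it $W:=\ell(y)$ is
a positive random variable with $\E W^k=(k+1)\mu_k$. Equation
\eqref{eq:moments} now says
\[
(1-m)\operatorname{Cov}(W,W^2)+m\,\E W\operatorname{Var}(W)=0 .
\]
The covariance equals $\frac12\E[(W-W')^2(W+W')]\ge0$, where $W'$ is an
independent copy of $W$. Hence $W$ is a.s.\ a constant $a>0$, which means that
$\ell(y)\in\{0,a\}$ for a.e.\ $y$. It follows that
$h(x)=\int_0^\infty\1_{\{h(x)>y\}}\,dy$ is constant on $(0,a)$ and zero on
$(a,\infty)$. So $h$ is uniform and (b) fails.

The last assertion of the theorem follows from Lemma~\ref{lem:real}. \qed

\end{document}
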